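# Minimax Rates for the Retargeted Mean in Kernel Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel balancing weights are known to estimate a treatment-specific mean efficiently when the outcome regression belongs to the kernel's Hilbert space. We determine what is possible when it does not. Let $\kappa_m$ and $\kappa_g$ be the smoothness exponents of the regression and of the inverse propensity weight, $p$ the eigenvalue decay exponent, and $\alpha$ the embedding exponent. In the worst case over kernels and up to logarithms, the minimax rate is $n^{-1/2}+n^{-\theta}$, where

$$\theta=\frac{\kappa_m+\kappa_g}{2\min\{\alpha,\ p+\kappa_m,\ p+\kappa_g\}}.$$

One set of weights, computed without outcomes and without knowledge of any exponent, attains this rate for every bounded kernel. It is efficient whenever $\kappa_m+\kappa_g>\alpha$ or $\max(\kappa_m,\kappa_g)>p$. When both inequalities are strictly reversed, these assumptions do not permit root-$n$ estimation by any method.

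## 1 Introduction

The people observed receiving a treatment usually differ from those for whom it is being considered. Under unconfoundedness, the mean outcome the latter group would have is found by averaging the regression function $m$ of the treated over the target group's covariates. The difficulty of this task depends on $m$ and on $g$, the ratio of the target and treatment probabilities given the covariates.

Hirshberg, Maleki and Zubizarreta (2019) analyze the minimax linear estimator of this *retargeted mean* over a ball in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. Their bounds involve four exponents. Two, $\kappa_m$ and $\kappa_g$, measure the smoothness of $m$ and $g$ on a scale where $1$ means membership in $\mathcal H$. The exponent $p$ describes the decay of the kernel's eigenvalues, and $\alpha$ is a level of smoothness that forces a function to be bounded. Their efficiency theorem needs $\kappa_m\ge1$, however smooth $g$ is. They emphasize that a model is hard to choose and show that choosing too weak a model costs little. They do not treat a model that is too strong.

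In this paper, we find the rate of estimation as a function of these four exponents. Apart from the boundary, efficient estimation is guaranteed exactly when

$$\kappa_m+\kappa_g>\alpha\qquad\text{or}\qquad\max(\kappa_m,\kappa_g)>p. \tag{1}$$

Parts of this region have precedents. Double machine learning (Chernozhukov et al., 2018; for kernels, Singh, 2021) needs $\kappa_m\kappa_g>p^2$ under its usual product condition, even if each nuisance is learned at the rate $n^{-\kappa/(2\kappa+2p)}$ of Fischer and Steinwart (2020). The second condition in (1) parallels the Donsker conditions of Hirshberg and Wager (2021) and arXiv:2510.16661, the one-sided condition of Gu et al. (2026), and the sparsity threshold of Bradic et al. (2019).

For Hölder functions on $[0,1]^d$, the threshold is that the two smoothness orders sum to $d/2$ (Robins et al., 2008, 2009). Liu et al. (2017) show that efficiency above it is possible with an unknown covariate density bounded above and below. Simpler corrections are studied by Newey and Robins (2018), McClean et al. (2024), and Chernozhukov and Shi (2026). In our notation that threshold reads $\kappa_m+\kappa_g=p$, and one might expect it to hold for all kernels. Our lower bound shows that it does not: the sum must be compared with $\alpha$. The difference is invisible for Sobolev kernels with regular densities, where $\alpha$ can be taken arbitrarily close to $p$. To our knowledge, the sum condition for general kernels, the necessity of (1), and the exponent $\theta$ are new.

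Our estimator imputes outcomes *reciprocally*: within any group of units, $i$ borrows from $j$ exactly as much as $j$ borrows from $i$. This bounds the bias by a product of two ridge regression errors, with no term from estimating the covariate distribution. The matrix involved has the form used in Rao's (1970) variance estimator; see also Cattaneo et al. (2018) and Chao et al. (2023). We control leverage by exchangeability, as do Mourtada and Rosasco (2022). The lower bound adapts the moment matching argument that Zeng et al. (2024) use for discrete covariates.

## 2 Framework

### 2.1 The Estimand

We observe independent copies $(X_i,W_i,Y_i)_{i\le n}$ of covariates, a categorical treatment, and a real outcome. Let $Z_i=\mathbb I(W_i=0)$ indicate the treatment of interest, and let $T_i=T(X_i,W_i)$ indicate the target group. Define

$$m(x)=\mathrm E(Y\mid X=x,Z=1),\qquad \psi=\mathrm E\{Tm(X)\}.$$

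We assume overlap: there is a bounded function $g$ with

$$\mathrm{pr}(T=1\mid X)=g(X)\,\mathrm{pr}(Z=1\mid X). \tag{2}$$

The retargeted mean is $\psi/\mathrm{pr}(T=1)$, and results for it follow from those for $\psi$ by the delta method. The efficient influence function of $\psi$ in the nonparametric model is

$$\iota_i=T_im(X_i)-\psi+Z_ig(X_i)\{Y_i-m(X_i)\}.$$

### 2.2 The Estimator

Let $G$ be a positive semidefinite kernel with $G(x,x)\le1/10$. For a set $S$ of units with Gram matrix $G_S$, put $A=(I+G_S)^{-1}$ and $H=I-A$. Then $Ay$ is the vector of residuals from a kernel ridge regression of $y$. We write $|\cdot|$ and $|\cdot|_F$ for the Euclidean and Frobenius norms.

**Lemma 1.** *There is exactly one diagonal matrix $D$ for which $R(S)=ADA$ has unit diagonal. Its diagonal entries lie in $[1/2,3/2]$, and $|R(S)-I|_F^2\le49\operatorname{tr}H$.*

From now on, $S=\{i:Z_i=1\}$. To impute the outcome of a target unit $i$, we add it to $S$ and use $-\sum_{j\in S\setminus\{i\}}R_{ij}(S\cup\{i\})Y_j$. Averaging gives a weighting estimator,

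$$\hat\psi_G=\frac1n\sum_{j\in S}\hat\gamma_jY_j,\qquad \hat\gamma_j=-\sum_{i\ne j}T_i\,R_{ij}(S\cup\{i\}). \tag{3}$$

To see why this works, identify functions with their vectors of sample values. Without noise, the imputation for unit $i$ falls short of $m(X_i)$ by $\{R(S\cup\{i\})m\}_i$. This quantity does not depend on $W_i$, so (2) lets us replace $T_i$ by $Z_ig(X_i)$ inside an expectation. Hence

$$\mathrm E\hat\psi_G-\psi=-n^{-1}\mathrm E\{g^\top R(S)m\}=-n^{-1}\mathrm E\{(Ag)^\top D(Am)\}.$$

The minimax linear estimator imputes untreated units in the same way, with $\operatorname{diag}(A)^{-1}A$ in place of $R$. That matrix takes residuals on one side only.

### 2.3 Reproducing Kernel Hilbert Spaces

Let $K$ be a measurable kernel with $K(x,x)\le1$ and separable RKHS $\mathcal H$, and write $K_x=K(x,\cdot)$. Let $\nu(\cdot)=\mathrm{pr}(X\in\cdot\,,Z=1)$, and let $\|\cdot\|$ be the norm of $L_2(\nu)$. The operator $L=\mathrm E(ZK_X\otimes K_X)$ has positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$ with sum at most one. Its eigenfunctions $\phi_i$ are taken orthonormal in $L_2(\nu)$, so that the $\mu_i^{1/2}\phi_i$ are orthonormal in $\mathcal H$. The space $[\mathcal H]^\kappa$ consists of the functions $f=\sum_ic_i\phi_i$ for which $\|f\|_\kappa^2=\sum_i\mu_i^{-\kappa}c_i^2$ is finite.

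### 2.4 The Working Kernel

To reach all of (1), we build $G$ from $K$ and a pilot sample. Split the data into two folds of size $N=n/2$, dropping a unit if $n$ is odd. From one fold, the pilot, form $\hat L=N^{-1}\sum_iZ_iK_{X_i}\otimes K_{X_i}$. For $1\le j\le J=\lceil\log^2n\rceil$, set

$$K_j(x,y)=\langle K_x,(\hat L+2^{-j})^{-1}K_y\rangle_{\mathcal H},\qquad \ell_j(x)=K_j(x,x),\qquad d_j=1+\operatorname{tr}\{\hat L(\hat L+2^{-j})^{-1}\}.$$

These can be computed from the pilot Gram matrix. Here $\ell_j$ is a leverage score and $d_j$ an effective dimension, so

$$\rho(x)=\max_{j\le J}\frac{\min\{\ell_j(x),N\}}{j^2d_j}$$

measures how atypical $x$ is. Let $\lceil t\rceil_2$ be the least of $1,2,4,\ldots$ that is at least $t$. We stratify by $\lceil\rho\rceil_2$ and combine normalized versions of the $K_j$:

$$G(x,y)=\frac{\mathbb I\{\lceil\rho(x)\rceil_2=\lceil\rho(y)\rceil_2\}}{20}\sum_{j=1}^J\frac{K_j(x,y)\,\mathbb I\{\lceil\ell_j(x)\rceil_2=\lceil\ell_j(y)\rceil_2\}}{j^2\,\lceil\ell_j(x)\rceil_2}. \tag{4}$$

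This kernel is positive semidefinite with diagonal at most $1/10$. We compute (3) with it on the other fold, exchange the folds, and average. We call the result $\hat\psi$.

## 3 Main Results

### 3.1 Setting

Fix $p\in(0,1)$, $\alpha\in[p,1]$, $\kappa_m,\kappa_g\in[0,1]$, and $B\ge3$. Let $\mathcal P(K)$ be the set of distributions satisfying (2) and the following conditions.

1. $|m|$, $g$, and $\operatorname{var}(Y\mid X,Z=1)$ are bounded by $B$.
2. $\mu_i\le Bi^{-1/p}$ for all $i$.
3. $\sum_i\mu_i^\alpha\phi_i(x)^2\le B$ for $\nu$-almost every $x$.
4. $\|m\|_{\kappa_m}\le B$ and $\|g\|_{\kappa_g}\le B$.

Condition 3 says that $[\mathcal H]^\alpha$ embeds in $L_\infty(\nu)$. It always holds for $\alpha=1$. The covariate distribution is unknown and otherwise arbitrary. Positive constants $c,C$ depend only on the five fixed parameters. We write

$$\tau=\min\{\alpha,\ p+\kappa_m,\ p+\kappa_g\},\qquad\theta=\frac{\kappa_m+\kappa_g}{2\tau}.$$

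Condition (1) is equivalent to $\theta>1/2$.

### 3.2 Asymptotic Results

**Theorem 2.** *For every kernel $K$ as above, every target rule $T$, and all large $n$,*

$$\sup_{\mathcal P(K)}\mathrm E|\hat\psi-\psi|\le\begin{cases}Cn^{-1/2},&\theta>1/2,\\ Cn^{-\theta}\log^5n,&\theta\le1/2.\end{cases}$$

*If $\theta>1/2$, then under every distribution in $\mathcal P(K)$,*

$$\mathrm E\Big|\hat\psi-\psi-\frac1n\sum_{i=1}^n\iota_i\Big|=o(n^{-1/2}). \tag{5}$$

*This holds uniformly over $\mathcal P(K)$ if $\kappa_m$ and $\kappa_g$ are both positive.*

Under (1), therefore, $\hat\psi$ is efficient. A Wald interval based on any consistent estimate of $\mathrm E\iota_i^2>0$ is asymptotically valid with no allowance for bias. The next theorem shows that the exponent cannot be improved.

**Theorem 3.** *There is a continuous kernel $K$ on a compact metric space, the same for all values of the parameters, with the following property. Let treatment be binary and $T=\mathbb I(W=1)$. If $\theta\le1/2$, then for all large $n$ every estimator $\check\psi$ satisfies*

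$$\sup_{\mathcal P(K)}\mathrm{pr}\big(|\check\psi-\psi|\ge c\,n^{-\theta}\log^{-3}n\big)\ge1/3.$$

Theorem 3 concerns what Conditions 1–4 guarantee, and particular kernels may allow faster rates. On the boundary $\theta=1/2$, the two theorems determine the rate only up to logarithms.

### 3.3 Finite Sample Results

Theorem 2 rests on a bound that needs no smoothness, eigenvalue, or embedding assumption. Let $G$ be a fixed kernel with $G(x,x)\le1/10$ and RKHS norm $\|\cdot\|_G$. Let $(\mathcal X_l)$ be a finite measurable partition, possibly trivial, such that $G(x,y)=0$ when $x$ and $y$ lie in different parts. Define the approximation errors

$$a_l(f)^2=\inf_h\big\{\|(f-h)\mathbb I_{\mathcal X_l}\|^2+n^{-1}\|h\|_G^2\big\}.$$

**Theorem 4.** *Suppose that (2) holds, $\|m\|<\infty$, and $g$ and $\operatorname{var}(Y\mid X,Z=1)$ are at most $B$. Then, with $C$ depending only on $B$,*

$$\mathrm E\Big|\hat\psi_G-\psi-\frac1n\sum_{i=1}^n\iota_i\Big|\le2\sum_la_l(m)a_l(g)+\frac C{\sqrt n}\Big[\sum_l\{a_l(m)^2+a_l(g)^2\}+\frac{\mathrm E\operatorname{tr}H}n\Big]^{1/2}.$$

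### 3.4 Adaptivity

The estimator $\hat\psi$ uses none of $p,\alpha,\kappa_m,\kappa_g,B$. Theorem 4 also allows $m$ and $g$ to be smooth relative to unrelated kernels. The following case needs no pilot sample and includes its boundary.

**Corollary 5.** *Let $\mathcal H^{(1)},\mathcal H^{(2)}$ be separable RKHSs with kernels $K^{(1)},K^{(2)}$ bounded by one, and let $G=(K^{(1)}+K^{(2)})/20$. Under the assumptions of Theorem 4, $\hat\psi_G$ satisfies (5) whenever $m\in[\mathcal H^{(1)}]^{\kappa_m}$ and $g\in[\mathcal H^{(2)}]^{\kappa_g}$ with $\kappa_m+\kappa_g\ge1$.*

### 3.5 The Cost of an Unknown Covariate Distribution

If $\nu$ were known, one could follow Robins et al. (2008) and use the U-statistic with kernel $T_1Z_2Y_2\sum_{i\le n}\phi_i(X_1)\phi_i(X_2)$. Its bias is at most $B^2\mu_{n+1}^{(\kappa_m+\kappa_g)/2}$. Its variance is $O(1/n)$, because the kernel has second moment $O(n)$ and its projections have bounded second moments. It is therefore root-$n$ consistent as soon as $\kappa_m+\kappa_g\ge p$.

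By Theorem 3, not knowing $\nu$ moves the root-$n$ threshold itself. For example, take $p=0.4$, $\alpha=1$, and $\kappa_m=\kappa_g=0.3$. The rate is $n^{-1/2}$ when $\nu$ is known and $n^{-3/7}$, up to logarithms, when it is not.

## Appendix A. A Proof of Theorem 4

### A.1 Summary

Section 2.2 identifies the bias. It remains to control the fluctuation caused by replacing $T_i$ with $Z_ig(X_i)$. We use two lemmas, which are proved with Lemma 1 in Appendix D. For $j\in S$, let $R^j$ be $R(S\setminus\{j\})$ padded with a zero row and column, and let $R=R(S)$.

**Lemma 6.** *With a universal constant $C$, for every vector $y$,*

$$\sum_{j\in S}|(R-R^j)y|^2\le C|Ay|^2,\qquad\sum_{j\in S}\ \sum_{i\in S\setminus\{j\}}\ \sum_{k\in S}(R-R^j)_{ik}^2\le C\operatorname{tr}H.$$

For untreated units, replace $Y_i$ by an independent draw from the law of $Y$ given $X=X_i$ and $Z=1$. This changes neither $\hat\psi_G$ nor $\iota_i$. Given the covariates, the errors $\varepsilon_i=Y_i-m(X_i)$ are then independent, centered, and independent of the treatments. Put $\xi_i=T_i-Z_ig(X_i)$.

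**Lemma 7.** *Let $b_i(\cdot)$ be real functions of a set of units that may also depend on all covariates and errors. With $b_i=b_i(S\setminus\{i\})$,*

$$\mathrm E\Big(\sum_{i=1}^n\xi_ib_i\Big)^2\le2B^2\,\mathrm E\sum_{i\in S}b_i^2+B^2\,\mathrm E\sum_{i,j\in S,\ i\ne j}\{b_i-b_i(S\setminus\{i,j\})\}^2.$$

### A.2 Bounding the error

Let $b_i=\{R(S\cup\{i\})m\}_i$ and $b_i'=[\{R(S\cup\{i\})-I\}\varepsilon]_i$. Since $R$ has unit diagonal, the imputed outcome of unit $i$ is $m(X_i)-b_i-b_i'$. Substituting $T_i=Z_ig(X_i)+\xi_i$ in the terms involving $b_i$ and $b_i'$ gives the identity

$$n(\hat\psi_G-\psi)-\sum_i\iota_i=-g^\top Rm-g^\top R\varepsilon-\sum_i\xi_ib_i-\sum_i\xi_ib_i'. \tag{6}$$

The matrix $A$ is block diagonal, with blocks $A_l$ indexed by the partition. For any $f$, the minimum value of the ridge regression objective on block $l$ is $f^\top A_lf$. As $A_l^2\preceq A_l$,

$$|A_lf|^2\le\min_h\Big[\sum_{i\in S:\,X_i\in\mathcal X_l}\{f(X_i)-h(X_i)\}^2+\|h\|_G^2\Big],\qquad\text{so}\qquad\mathrm E|A_lf|^2\le n\,a_l(f)^2. \tag{7}$$

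By Lemma 1, $|g^\top Rm|\le2\sum_l|A_lg||A_lm|$. By Cauchy–Schwarz and (7), its expectation is at most $2n\sum_la_l(m)a_l(g)$.

For the other three terms of (6), we use Lemmas 1, 6 and 7, and average over $\varepsilon$ given the covariates and treatments:

$$\mathrm E(g^\top R\varepsilon)^2\le B\,\mathrm E|Rg|^2\le C\,\mathrm E|Ag|^2,$$

$$\mathrm E\Big(\sum_i\xi_ib_i\Big)^2\le C\,\mathrm E\Big\{|Rm|^2+\sum_j|(R-R^j)m|^2\Big\}\le C\,\mathrm E|Am|^2,$$

$$\mathrm E\Big(\sum_i\xi_ib_i'\Big)^2\le C\,\mathrm E\Big\{|R-I|_F^2+\sum_j\sum_{i\ne j}\sum_k(R-R^j)_{ik}^2\Big\}\le C\,\mathrm E\operatorname{tr}H.$$

Applying (7) and dividing (6) by $n$ proves the theorem. ∎

## Appendix B. Proof of Asymptotic Results

### B.1 Notation and a trace bound

We apply Theorem 4 to one fold, conditionally on the pilot, with sample size $N$. The strata are $\mathcal X_l=\{x:\lceil\rho(x)\rceil_2=2^l\}$. Since $\rho\le N$, there are $O(\log n)$ of them. Write $r_l(f)^2=\mathrm E\,a_l(f)^2$, the expectation being over the pilot. We take $n$ large enough that $2^{Jp}\ge N$.

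If $M\preceq M_1+M_2$ and all three matrices are positive semidefinite, then

$$\operatorname{tr}\{M(I+M)^{-1}\}\le\operatorname{rank}M_1+\operatorname{tr}M_2. \tag{8}$$

To see this, bound $M(I+M)^{-1}$ by $I$ on the range of $M_1$ and by $M$ on its orthogonal complement.

We use (8) with the splitting $K=K'+K''$, where $K'(x,y)=\sum_{i\le r}\mu_i\phi_i(x)\phi_i(y)$ has rank at most $r$ and

$$\mathrm E\{ZK''(X,X)\}=\sum_{i>r}\mu_i\le Cr^{1-1/p}.$$

Let $M$ be $2^j/N$ times the Gram matrix of the treated pilot units, and take $r=\lceil2^{jp}\rceil$. This gives $\mathrm Ed_j\le C2^{jp}$.

### B.2 The strata are small

Let $z_i=Z_iK_{X_i}$ for the $N$ pilot units and one new unit, numbered $N+1$. Define

$$h_i=\Big\langle z_i,\Big(\sum_{k\le N+1}z_k\otimes z_k+N2^{-j}\Big)^{-1}z_i\Big\rangle.$$

By eigenvalue interlacing, adding one unit raises the effective dimension by an amount between zero and one. Hence $\sum_ih_i\le d_j$. By the Sherman–Morrison formula, $h_{N+1}=t/(1+t)$ for $t=Z_{N+1}\ell_j(X_{N+1})/N$. Exchangeability then gives, with $0/0=0$,

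$$\mathrm E\int\frac{\min(\ell_j,N)}{d_j}\,d\nu\le2N\,\mathrm E\frac{h_{N+1}}{\sum_ih_i}\le2.$$

Thus $\mathrm E\int\rho\,d\nu\le4$. By Markov's inequality and the choice $h=0$ in the definition of $a_l$,

$$\mathrm E\,\nu(\mathcal X_l)\le8\cdot2^{-l},\qquad r_l(f)^2\le C2^{-l}\quad\text{for }f\in\{m,g\}. \tag{9}$$

### B.3 Approximation within a stratum

Let $f\in\{m,g\}$ have exponent $\kappa$. For $j\ge1$, let $f_j\in\mathcal H$ be its projection on the eigenfunctions with $2^{-j}<\mu_i\le2^{1-j}$. Then $\sum_j2^{j\kappa}\|f_j\|^2\le C$. We show that

$$r_l(f)^2\le C\sum_{j\ge1}\|f_j\|^2\min\Big\{1,\ \frac{j^42^{l+jp}}N,\ \frac{j^22^{j\alpha}}N\Big\}. \tag{10}$$

The squared norm of $f_j$ in the RKHS of $K_j$ is at most

$$Q_j=\langle f_j,(\hat L+2^{-j})f_j\rangle_{\mathcal H}\le N^{-1}\sum_{\text{pilot}}Z_if_j(X_i)^2+\|f_j\|^2.$$

So $\mathrm EQ_j\le2\|f_j\|^2$. Deleting unit $i$ from $\hat L$ lowers $d_j$ by at most one and makes it independent of that unit. Hence also $\mathrm E(d_jQ_j)\le C2^{jp}\|f_j\|^2$.

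Let $t_j$ be the larger of one and the $\nu$-essential supremum of $\ell_j$ on $\mathcal X_l$. We represent $f_j$ separately on each level set of $\lceil\ell_j\rceil_2$ with level at most $\lceil t_j\rceil_2$. These levels sum to at most $4t_j$. So $f_j$ agrees almost everywhere on $\mathcal X_l$ with a function of squared norm at most $80j^2t_jQ_j$ in the RKHS of the $j$th summand of (4).

For each $j\le J$ we may include this function in $h$ or leave it out. The squared $G$-norm of $h$ is at most the sum of the included squared norms, and the omitted $f_j$ are orthogonal in $L_2(\nu)$. Therefore

$$a_l(f)^2\le\sum_{j\le J}U_j+\sum_{j>J}\|f_j\|^2,\qquad U_j=\min\{\|f_j\|^2,\ 80j^2t_jQ_j/N\}.$$

For $j>J$ the minimum in (10) equals one. For $j\le J$ we have $U_j\le\|f_j\|^2$, and we bound $\mathrm EU_j$ in two further ways.

*Using eigenvalue decay.* If $j^22^ld_j<N$, the definition of $\rho$ gives $t_j\le j^22^ld_j$. Otherwise $U_j\le\|f_j\|^2j^22^ld_j/N$. In both cases,

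$$U_j\le j^42^ld_j(80Q_j+\|f_j\|^2)/N,\qquad\text{so}\qquad\mathrm EU_j\le Cj^42^{l+jp}\|f_j\|^2/N.$$

*Using the embedding.* Since $\mu/(\mu+\lambda)\le(\mu/\lambda)^\alpha$, Condition 3 gives

$$\langle K_x,(L+2^{-j})^{-1}K_x\rangle\le\beta:=B2^{j\alpha}\qquad\text{for }\nu\text{-almost every }x.$$

We use a consequence of the intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.3.1, applied to finite-dimensional projections). If $z_1,\ldots,z_N$ are independent copies of a vector $z$ in a separable Hilbert space, with squared norm at most $\beta$, $\beta\ge1$, and $\mathrm E\,z\otimes z\preceq I$, then

$$\mathrm{pr}\Big(\big\|N^{-1}\textstyle\sum_iz_i\otimes z_i-\mathrm E\,z\otimes z\big\|_{\rm op}>1/2\Big)\le\min(1,\ C\beta e^{-cN/\beta})\le C\beta\log(e\beta)/N.$$

The last inequality follows by considering whether $cN/\beta$ exceeds $2\log(e\beta)$.

Take $z=Z(L+2^{-j})^{-1/2}K_X$. Outside an event of probability at most $Cj2^{j\alpha}/N$, we have $\hat L+2^{-j}\succeq(L+2^{-j})/2$ and hence $t_j\le2\beta$. On that event we use $U_j\le\|f_j\|^2$. Thus $\mathrm EU_j\le Cj^22^{j\alpha}\|f_j\|^2/N$, which proves (10).

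By (10) and dominated convergence, $r_l(f)\to0$ for each $l$. By (9), $\sum_lr_l(f)^2$ is therefore bounded by $C$ and tends to zero. Both limits are uniform over $\mathcal P(K)$ if $\kappa>0$.

### B.4 Average leverage

Fix integers $k$ and $r$. By (9), the terms of (4) with scale $j>k$ or stratum $l>k$ contribute at most $CN/k$ to $\mathrm E\operatorname{tr}G_S$.

Since $K_j\preceq2^jK$, we have $\ell_j\le2^j$, so $\lceil\ell_j\rceil_2$ takes at most $j+1$ values. The remaining terms thus form at most $(k+1)^3$ blocks. Each is dominated by the corresponding block of $2^jK$, and blocks with the same $j$ are disjoint. Splitting $K=K'+K''$ in each block and applying (8) gives

$$\mathrm E\operatorname{tr}H\le(k+1)^3r+CN\big(2^kr^{1-1/p}+1/k\big).$$

Let $N$, then $r$, then $k$ tend to infinity. This shows that $\mathrm E\operatorname{tr}H=o(N)$ uniformly over $\mathcal P(K)$.

Together with Section B.3, it follows that the second term in Theorem 4, averaged over the pilot, is at most $CN^{-1/2}$ and is $o(N^{-1/2})$.

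### B.5 Conclusion

By Cauchy–Schwarz, the first term in Theorem 4 has mean at most $2\sum_lr_l(m)r_l(g)$. Let $\kappa_+\ge\kappa_-$ be the two exponents in order, and let $f_+,f_-$ be the corresponding functions.

*Case $\kappa_+>p$.* Choose $\epsilon\in(0,1)$ with $(1-\epsilon)p+\epsilon<\kappa_+$. Since $\alpha\le1$,

$$j^4\min(2^{l+jp},2^{j\alpha})\le j^42^{(1-\epsilon)(l+jp)+\epsilon j}\le C2^{(1-\epsilon)l}2^{j\kappa_+}.$$

So (10) gives $r_l(f_+)^2\le C2^{(1-\epsilon)l}/N$, and

$$\sqrt N\sum_lr_l(m)r_l(g)\le C\sum_l2^{(1-\epsilon)l/2}\,r_l(f_-).$$

By (9) the summands are at most $C2^{-\epsilon l/2}$, and each tends to zero. The sum is therefore bounded and tends to zero, uniformly if $\kappa_->0$.

*Case $\kappa_+\le p$.* The minimum in (10) equals one, with or without the powers of $j$, unless $j\le C\log n$. Also $\min(1,t)\le t^s$ for $s\in[0,1]$. With $x=2^l/N$, (9) and (10) thus give

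$$r_l(f)^2\le C\log^4n\,\min\{N^{-\kappa/\alpha},\ x^{\kappa/p},\ (Nx)^{-1}\}.$$

The first entry bounds $r_l(m)^2r_l(g)^2$ by $CN^{-(\kappa_m+\kappa_g)/\alpha}\log^8n$. The other two bound it by

$$C\log^8n\cdot x^{\kappa_+/p}\min\{x^{\kappa_-/p},(Nx)^{-1}\}.$$

This expression is nondecreasing up to $x=N^{-p/(p+\kappa_-)}$ and nonincreasing afterward. Its maximum is $CN^{-(\kappa_m+\kappa_g)/(p+\kappa_-)}\log^8n$. Summing over the strata,

$$\sum_lr_l(m)r_l(g)\le Cn^{-\theta}\log^5n,$$

which is $o(n^{-1/2})$ if $\theta>1/2$.

Averaging the two folds and using $\mathrm E\iota_i^2\le C$ proves Theorem 2. ∎

*Proof of Corollary 5.* Use the trivial partition, and write $a$ for $a_l$. If $f=\sum_ic_i\phi_i$ in the eigenbasis of either kernel, minimizing over that kernel's RKHS gives

$$a(f)^2\le\sum_i\frac{c_i^2}{1+n\mu_i/20}.$$

This is $O(n^{-\kappa})$ when $\|f\|_\kappa<\infty$, and it is $o(n^{-\kappa})$ for $\kappa<1$ by dominated convergence. Hence $a(m)$ and $a(g)$ tend to zero, and their product is $o(n^{-1/2})$. Splitting both kernels as in Section B.1 and using (8) gives $\mathrm E\operatorname{tr}H=o(n)$, because their eigenvalues are summable. Now apply Theorem 4. ∎

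## Appendix C. A Proof of Theorem 3

### C.1 The kernel

On the compact space $\mathbb N\cup\{\infty\}$, let $K(x,y)=w(x)\mathbb I(x=y)$. Here $w(\infty)=0$, and on $\mathbb N$ the function $w$ takes each value $2^{-l}$, $l\ge0$, exactly $\lceil\exp(2^l)\rceil$ times. This kernel is continuous. Each atom $x\in\mathbb N$ of $\nu$ contributes the eigenvalue $w(x)\nu(x)$, with eigenfunction $\nu(x)^{-1/2}\mathbb I_{\{x\}}$.

### C.2 Matching moments

Let $q=\lceil\log n\rceil$, $u_0=1/(16q^2)$, and

$$\Omega=\{(u,v):u_0\le u\le1/4,\ v\in\{0,u\}\}.$$

Let $\eta$ be the uniform distance on $\Omega$ from the function $v$ to the space $\mathcal V$ of polynomials $uP(u,v)$ of total degree at most $q$. We claim that $\eta\ge u_0/2$.

For a univariate polynomial $F$ of degree at most $q$, Markov's polynomial inequality gives $\sup|F'|\le8q^2\sup|F|$ on $[0,1/4]$. It follows that $\sup_{[0,1/4]}|F|\le2\sup_{[u_0,1/4]}|F|$, and hence that

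$$|F'(0)|\le u_0^{-1}\sup_{[u_0,1/4]}|F|.$$

The restrictions of $v-uP(u,v)$ to the lines $v=0$ and $v=u$ have derivatives at zero that differ by one. This proves the claim.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\pi$ on $\Omega$ of total variation one that annihilates $\mathcal V$ and satisfies $\int v\,d\pi=\eta$. Write $d\pi=s\,d|\pi|$, with $s$ taking values $\pm1$.

### C.3 Two mixtures

Let $k=\lfloor n^{p/\tau}/3\rfloor$, so that $k\le n/3$. Choose $\lambda$ such that $n\lambda$ is an integer power of two and

$$\tfrac12(u_0/n)^{1/\tau}<\lambda\le(u_0/n)^{1/\tau}.$$

Because $n\lambda\le u_0$, there are distinct points $x_1,x_1',\ldots,x_k,x_k'$ at which $w=n\lambda$. Take $x_0$ with $w(x_0)=1$. For $f\in\{m,g\}$, let $\beta_f=\{n\lambda^{\kappa_f}/(4k)\}^{1/2}$. For large $n$,

$$\beta_f^2\le n^{1-(p+\kappa_f)/\tau}\le1.$$

Draw $(u_j,v_j)_{j\le k}$ independently from $|\pi|$, and let $s_j=s(u_j,v_j)$. Given these, generate each unit as follows. With probability $1-k/n$, set $X=x_0$ and assign treatment by a fair coin. Otherwise choose a block $j\le k$ uniformly and set

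$$(X,W)=\begin{cases}(x_j,0)&\text{with probability }u_j,\\(x_j,1)&\text{with probability }\beta_gv_j,\\(x_j',0)&\text{with probability }1-u_j-\beta_gv_j.\end{cases}$$

Under the mixture labelled $\pm$, let $m(x_j)=\pm\beta_ms_j$ for $1\le j\le k$, and $m=0$ elsewhere. Treated outcomes are $N\{m(X),1\}$ and untreated outcomes are zero.

Every such distribution belongs to $\mathcal P(K)$. We check the four conditions in order.

1. We have $|m|\le1$, $g(x_0)=1$, $g(x_j)\in\{0,\beta_g\}$, and $g(x_j')=0$.
2. One eigenvalue is $\nu(x_0)\in[1/3,1/2]$. The other $2k$ are at most $\lambda\le n^{-1/\tau}\le(2k+1)^{-1/p}$.
3. At the points $x_j,x_j'$ we have $u_0/n\le\nu(x)\le1/n$. The sum in Condition 3 is thus at most $\lambda^\alpha n/u_0\le1$, because $\tau\le\alpha$. At $x_0$ it is at most $3$.
4. The points $x_j$ contribute at most $(k/n)\lambda^{-\kappa_f}\beta_f^2=1/4$ to $\|f\|_{\kappa_f}^2$, and $x_0$ contributes at most $1$.

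### C.4 Conclusion

The estimand is $\psi=\pm n^{-1}\beta_m\beta_g\sum_js_jv_j$. Its mean under the two mixtures is $\pm\Delta$, where

$$\Delta=\tfrac14\eta\,\lambda^{(\kappa_m+\kappa_g)/2}\ge c\,u_0(u_0/n)^\theta\ge c\,n^{-\theta}\log^{-3}n.$$

Its standard deviation is at most $\Delta/(\eta\sqrt k)=o(\Delta)$.

Now condition on the block labels of the units, whose law does not depend on the parameters. Under either mixture, different blocks are then independent. Consider a block containing at most $q$ units, of which $i_1,i_2,i_3$ fall in the three cases above. Let $y_1,\ldots,y_{i_1}$ be the treated outcomes at $x_j$, and let $\varphi$ be the standard normal density. Up to a common factor, the two mixture densities differ by

$$\Big\{\prod_{t\le i_1}\varphi(y_t-\beta_m)-\prod_{t\le i_1}\varphi(y_t+\beta_m)\Big\}\int u^{i_1}(\beta_gv)^{i_2}(1-u-\beta_gv)^{i_3}\,d\pi.$$

If $i_1=0$, the first factor vanishes. If $i_1\ge1$, the integrand lies in $\mathcal V$ and the integral vanishes.

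The total variation distance between the mixtures is therefore at most the probability that some block has more than $q$ units. This is at most $k/(q+1)!\to0$. So for any estimator $\check\psi$, under at least one mixture its sign fails to match the label with probability at least $1/2-o(1)$. Under that mixture, $|\check\psi-\psi|\ge\Delta/2$ with probability at least $1/2-o(1)$. The same bound holds for some distribution in the mixture. ∎

## Appendix D. Proofs of the Lemmas

*Proof of Lemma 1.* Since $H^2\preceq H\preceq G_S$, we have $\sum_lH_{kl}^2\le H_{kk}\le1/10$. Let $\circ$ denote the entrywise product. The condition on $D=\operatorname{diag}(d)$ is $(A\circ A)d=\mathbf 1$.

The symmetric matrix $E=I-A\circ A$ has diagonal entries in $[0,2H_{kk}]$ and off-diagonal entries $-H_{kl}^2$. Its $k$th absolute row sum is thus at most $3H_{kk}\le3/10$. So $A\circ A$ is invertible, and its inverse has norm at most $10/7$ on both $\ell_\infty$ and $\ell_2$.

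From $d-\mathbf 1=(A\circ A)^{-1}E\mathbf 1$, we get $\max_k|d_k-1|\le3/7$ and $|d-\mathbf 1|\le5|H|_F$. Finally,

$$R-I=A(D-I)A-H(I+A),$$

so $|R-I|_F^2\le49|H|_F^2\le49\operatorname{tr}H$. ∎

*Proof of Lemma 6.* Fix $j$, let $e_j$ be the $j$th coordinate vector, and put $v=Ae_j/A_{jj}$. Then $|v|\le10/9$, and $v_k=-H_{kj}/A_{jj}$ for $k\ne j$. By block inversion, the zero-padded version of $A$ for $S\setminus\{j\}$ is

$$A^j=(I-ve_j^\top)A=A(I-e_jv^\top).$$

Write $R^j=A^j\operatorname{diag}(d+\delta^j)A^j$, with $\delta_j^j=0$. Expanding $A^jDA^j=(I-ve_j^\top)R(I-e_jv^\top)$ and using $R_{jj}=1$ gives

$$R-R^j=v(Re_j)^\top+(Re_j-v)v^\top-A^j\operatorname{diag}(\delta^j)A^j. \tag{11}$$

We first bound $\delta^j$. For $k\ne j$, the $k$th diagonal entry of (11) is zero. Hence, on $S\setminus\{j\}$,

$$\delta^j=\zeta^j+E^j\delta^j,\qquad\zeta_k^j=2v_kR_{kj}-v_k^2,\qquad E^j=I-A^j\circ A^j.$$

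Because $R$ is positive semidefinite with unit diagonal, $|R_{kj}|\le1$, and so $|\zeta_k^j|\le4|H_{kj}|$. The proof of Lemma 1, applied to $S\setminus\{j\}$, then gives

$$|\delta^j|\le6|He_j|\le2. \tag{12}$$

We also need to sum over $j$ with $k$ fixed. For distinct $k,l,j$, we have $A^j_{kl}=-H_{kl}-H_{kj}H_{jl}/A_{jj}$. So the entries of every $E^j$ are dominated in absolute value by those of the single matrix

$$F=I/5+2H\circ H+3(H\circ H)^2,$$

whose row sums are below $1/2$. Thus $|\delta_k^j|\le4|H_{kj}|+\sum_lF_{kl}|\delta_l^j|$ for all $j$ and $k$. Let $\omega=\max_k\{\sum_j(\delta_k^j)^2\}^{1/2}$. Minkowski's inequality gives $\omega\le4/\sqrt{10}+\omega/2$, so $\omega\le3$.

For the first claim, let $r=Ay$. Then $v^\top y=r_j/A_{jj}$ and $A^jy=r-vr_j$. By (11) and (12),

$$|(R-R^j)y|^2\le C\Big\{(Ry)_j^2+r_j^2+\sum_k(\delta_k^j)^2r_k^2\Big\}.$$

Summing over $j$ and using $|Ry|\le2|r|$ and $\omega\le3$ gives the bound $C|r|^2$.

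For the second claim, delete row $j$ from (11). Without their $j$th entries, $v$ and $Re_j$ have norms at most $2|He_j|$ and $|(R-I)e_j|$, respectively. The last term of (11) has Frobenius norm at most $|\delta^j|$. The remaining rows therefore have squared Frobenius norm at most $C\{|He_j|^2+|(R-I)e_j|^2\}$. Sum over $j$ and apply Lemma 1. ∎

*Proof of Lemma 7.* Condition on all covariates and errors. The treatments are then independent, $\mathrm E\xi_i=0$, $|\xi_i|\le B$, and

$$\mathrm E\xi_i^2\le\mathrm E\{T_i+Z_ig(X_i)^2\}\le2B^2\,\mathrm EZ_i.$$

Since $b_i$ does not depend on $W_i$, it follows that $\mathrm E(\xi_i^2b_i^2)\le2B^2\,\mathrm E(Z_ib_i^2)$.

For $i\ne j$, write $b_i=b_i(S\setminus\{i,j\})+Z_j\Delta_{ij}$. Neither $b_i(S\setminus\{i,j\})$ nor $\Delta_{ij}$ depends on $(W_i,W_j)$. Expand $b_j$ in the same way. Three of the four terms of $\xi_i\xi_jb_ib_j$ then have an independent centered factor $\xi_i$ or $\xi_j$. What remains is

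$$\mathrm E(\xi_i\xi_jb_ib_j)=\mathrm E(\xi_i\xi_jZ_iZ_j\Delta_{ij}\Delta_{ji})\le\tfrac12B^2\,\mathrm E\{Z_iZ_j(\Delta_{ij}^2+\Delta_{ji}^2)\}.$$

Summing over $i$ and $j$ and removing the conditioning completes the proof. ∎
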